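# Exact Speed Scaling of Task Graphs: The Limits of the Series-Parallel Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-optimal speeds of a series-parallel task graph are given by a simple formula, provided that no speed limit interferes. We determine how far this fact extends when the mapping is given, speeds are continuous, and the power is $s^\alpha$ for a rational $\alpha>1$.

Without speed limits, the optimal speeds are expressible by radicals for all nonnegative rational weights if and only if the comparability graph of the tasks has no induced *bull*, a graph on five vertices. In that case the series-parallel formula itself gives the optimum, when applied to a suitable graph that depends on the weights.

For $\alpha\ne2$ we also find the exact boundary with speed limits. With a minimum and a maximum speed, the obstructions are the bull and the five-vertex *dart*. For series-parallel graphs with only a maximum speed, there is one obstruction, on six tasks. This gives a negative answer, for formulas in radicals, to an open problem of Aupy, Benoit, Dufossé and Robert.

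For fixed integer $\alpha$, all the positive cases can be solved exactly with polynomially many unit-cost arithmetic operations, comparisons and roots.

## 1 Introduction

Dynamic voltage and frequency scaling lets a multiprocessor turn the slack before a deadline into energy savings. Once the tasks of an application have been mapped to cores, it remains to choose a speed for each task. If workloads become known only at run-time, this choice must be made quickly, and a formula is preferable to a numerical solver.

The algorithmic theory of speed scaling goes back to Yao, Demers and Shenker [21], and precedence constraints were studied in [3, 5, 16]. Our starting point is the work of Simon, Falk, Megow and Teich [18], who compare two methods for a given mapping and continuous speeds. CVX-speed solves a convex program to any desired precision. SPG-speed evaluates an exact formula from [3, 10, 15] and is much faster in their experiments. However, it requires a series-parallel graph (SP-graph) and ignores the speed limits. Aupy et al. [3, Section 4.2.5 of the arXiv version] left open the problem of finding a closed form for SP-graphs with a finite maximum speed and cubic power. We therefore ask:

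- **On which task graphs does the formula of SPG-speed describe the optimum?**
- **Could another formula cover more graphs?**
- **Can the speed limits be taken into account, at least on SP-graphs?**

Our main result answers the first two questions for every rational $\alpha>1$ (Theorem 1). Without speed limits, the formula describes the optimum on every graph that avoids the bull. These graphs include all SP-graphs, all graphs with two levels, and all applications mapped to two cores. On every other graph there are nonnegative rational weights for which the optimum cannot be reached by finitely many arithmetic operations and roots.

The answer to the third question is negative in general. For $\alpha\ne2$, Theorems 2 and 3 identify the graphs responsible. For $\alpha=2$ we give a counterexample but no characterization. All these lower bounds concern exact solutions and do not restrict numerical approximation.

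Galois theory was used to rule out exact algorithms by Bajaj [4] in geometry, and by Bunde [7] for flow time under an energy budget. The classical obstructions to being series-parallel are the four-element order N for task graphs [19] and the Wheatstone bridge for networks [8]. The five arcs of the bridge form a bull, but this does not yield our characterization. The network formed by an optimal schedule depends on the weights, its paths need not be chains of the task graph, and it omits the precedence constraints that have slack. Our main combinatorial step, Lemma 2, overcomes these differences. With a logarithmic objective, our convex program defines the entropy of a partial order [12], for which an explicit solution is known in the bipartite case [13].

## 2 Formal problem definition and notation

We consider the SpeedScaling problem of [18]. The input is a directed acyclic graph $G$, a weight $w_j\ge0$ for each task, and a deadline $D>0$. The order of execution on each core is encoded in $G$. A task run at a real speed $s_j\in[s_{\min},s_{\max}]$ takes time $x_j=w_j/s_j$ and consumes energy $x_js_j^\alpha$. The exponent $\alpha>1$ is a fixed rational number. Speeds are *unbounded* if $s_{\min}=0$ and $s_{\max}=\infty$.

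We write $j\prec k$ if $G$ has a path from $j$ to $k\neq j$. The *comparability graph* joins all such pairs, and a *chain* is a clique of this graph. The problem is
$$
\min\ \sum_j \frac{w_j^\alpha}{x_j^{\alpha-1}}
\quad\text{s.t.}\quad
\sum_{j\in K}x_j\le D\ \text{ for every chain }K,\qquad
s_{\min}\le \frac{w_j}{x_j}\le s_{\max}.
\tag{1}
$$
Tasks of weight zero are deleted, keeping the order among the others. We consider only feasible instances. Their optimum is unique by strict convexity.

A chain is *critical* if its length is exactly $D$. Since the constraints are linear in $x$, the Karush–Kuhn–Tucker conditions characterize the optimum as follows.

**Lemma 1.** *A feasible solution is optimal if and only if the critical chains have multipliers $\lambda_K\ge0$ such that, for every task $j$, the sum $\phi_j=\sum_{K\ni j}\lambda_K$ satisfies*
$$\phi_j\le s_j^\alpha\ \text{ unless } s_j=s_{\max},\qquad \phi_j\ge s_j^\alpha\ \text{ unless } s_j=s_{\min}.$$

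SP-graphs are built from single tasks by series composition $(G_1;G_2)$ and parallel composition $(G_1\|G_2)$. Their *equivalent weight* is $w_j$ for a single task, and otherwise
$$\mathcal L_{G_1;G_2}=\mathcal L_{G_1}+\mathcal L_{G_2},\qquad \mathcal L_{G_1\|G_2}^\alpha=\mathcal L_{G_1}^\alpha+\mathcal L_{G_2}^\alpha .$$
SPG-speed gives parallel parts the same amount of time, and divides the time among serial parts in proportion to their equivalent weights. With unbounded speeds this is optimal, and the energy is $\mathcal L_G^\alpha/D^{\alpha-1}$ [3, 10, 15].

A number is *expressible by radicals* if it can be obtained from rationals by arithmetic operations and roots. We say that $G$ *has closed forms* if its optimal speeds are expressible by radicals for all rational input data. The minimum energy is then expressible by radicals too. If $G$ does not have closed forms, no algorithm using rational constants, these operations and comparisons solves all its instances exactly, whatever its running time.

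We use three patterns, each of which fits on three cores:

- the **bull**, with five tasks and the relations $a\prec c\prec e$, $\ a\prec d$ and $b\prec e$;
- the **dart** $\big((a;(b\|b'))\,\|\,c\big);d$;
- the **double dart** $\big((a;(b\|b'))\,\|\,c\big);(d\|d')$.

We say that $G$ *contains* a pattern if some of its tasks induce the comparability graph of that pattern. For the bull, this is a triangle with a pendant vertex at each of two corners. Program (1) depends only on the comparability graph, and the remaining tasks can be given weight zero. Hence, if a pattern does not have closed forms, neither does any graph that contains it.

## 3 Unbounded speeds

**Theorem 1.** *Let $\alpha>1$ be rational and let speeds be unbounded. The following are equivalent.*

1. *$G$ contains no bull.*
2. *For all weights and every deadline, there is an SP-graph $H$ on the tasks of positive weight such that SPG-speed, applied to $H$, returns the optimal speeds of $G$.*
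3. *$G$ has closed forms.*

Clearly 2 implies 3. Section 3.1 shows that 1 implies 2, and Section 3.2 shows that 3 implies 1.

### 3.1 Graphs without a bull

We first associate a network with a feasible schedule. The construction also applies with speed limits.

Discard the tasks that lie on no critical chain. Let $\sigma_j$ and $\tau_j$ be the start and completion times of task $j$. Tasks that overlap in time are incomparable. A pair $j\prec k$ is *tight* if $\tau_j=\sigma_k$. The critical chains are exactly the sequences of tight pairs leading from time $0$ to time $D$. Every tight pair lies on one, obtained by joining critical chains through its two tasks.

The tight pairs at a given time form a bipartite graph. Each of its connected components is an *inner event* $u$, whose time we denote by $t(u)$. The tasks of the component that finish at $t(u)$ *enter* $u$, and the others *leave* $u$. We add one event at time $0$ and one at time $D$. The tasks are then the arcs of an acyclic network $N$ on the events.

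A sufficiently small move of the inner events, with durations adjusted accordingly, keeps the critical chains at length $D$ and all other chains shorter. It changes neither the tight pairs nor $N$. When proving statements about $N$, we may thus assume that *distinct events have distinct times*.

**Lemma 2.** *Suppose that $G$ contains no bull. Let $u$ be an inner event and let $b$ be a task with $\sigma_b<t(u)<\tau_b$. Let $e$ be a task that succeeds both $b$ and some task leaving $u$. Then:*

*(a) every task entering or leaving $u$ precedes $e$;*

*(b) there is an event $v$ with $t(u)<t(v)\le\sigma_e$ that lies on every critical chain through $u$.*

*Proof.* Let $A$ and $C$ be the sets of tasks entering and leaving $u$. All of them overlap $b$, so they are incomparable with $b$.

(a) Suppose that some task of $C$ does not precede $e$. Since the event is connected, there are $c,c'\in C$ with a common predecessor $a\in A$ such that $c\prec e$ and $c'\not\prec e$. Task $c'$ starts before $e$ and overlaps $c$, so it is incomparable with both. The triangle $a,c,e$, with $c'$ pendant at $a$ and $b$ pendant at $e$, is a bull. Hence all tasks of $C$ precede $e$, and so do all tasks of $A$.

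(b) Keep $u$ and $b$ fixed. It suffices to treat a task $e$ that starts earliest among those satisfying the hypothesis. This choice gives:

$(*)$ *A task that succeeds a task of $C$ and starts before $e$ is incomparable with $b$.*

Indeed, such a task starts too late to precede $b$, and it does not succeed $b$ by the choice of $e$. Now define
$$U=A\cup C\cup\{y:\ c\prec y\prec e\text{ for some }c\in C\},\qquad \theta=\max_{y\in U}\tau_y .$$
The set $U$ is connected in the comparability graph. All its tasks precede $e$ by (a), and none is comparable with $b$, by $(*)$. Also, $t(u)<\theta\le\sigma_e$.

Take a critical chain through $u$. Let $y$ be its last task in $U$, and let $z$ be the next task, which exists because $\theta<D$. We claim that $\sigma_z=\theta$.

Suppose instead that $\sigma_z<\theta$. Task $z$ succeeds a task of $C$ and starts before $e$, so it is incomparable with $b$. As $z\notin U$, it is also incomparable with $e$. Moreover, $z$ succeeds $y$ but does not succeed a task of $U$ that finishes at $\theta$. By connectivity, there are comparable tasks $y_1,y_2\in U$ with $y_1\prec z$ and $y_2\not\prec z$. We cannot have $z\prec y_2$, since this would give $z\prec e$. The triangle $y_1,y_2,e$, with $z$ pendant at $y_1$ and $b$ pendant at $e$, is therefore a bull.

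This contradiction proves the claim. Every critical chain through $u$ thus passes through the unique event at time $\theta$. ∎

To apply the lemma, suppose that the tight pairs connect all tasks and that some critical chain avoids the inner event $u$. Then some task $e$ lies both on a critical chain through $u$ and on one avoiding $u$. Otherwise the two kinds of chains would partition the tasks, with no tight pair between the parts. We call $e$ a *witness* for $u$.

A witness neither enters nor leaves $u$, so it starts after $t(u)$ or finishes before $t(u)$. In the first case, the chain avoiding $u$ contains a task $b\prec e$ that runs across time $t(u)$, and Lemma 2 applies to $u,b,e$. The second case reduces to the first by reversing time, which preserves the comparability graph.

**Lemma 3.** *If $G$ contains no bull, then $N$ can be built from single arcs by series and parallel composition.*

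*Proof.* We use induction on the number of tasks, the case of one task being trivial. If the tight pairs do not connect all tasks, then $N$ is the parallel composition of the networks of the components, and induction applies.

Otherwise, let $\mathcal K(u)$ denote the set of critical chains through $u$. Choose an inner event $u$ for which this set is maximal under inclusion. We claim that it contains every critical chain.

If not, take a witness $e$ for $u$. By symmetry, assume that $\sigma_e>t(u)$. Let $u'$ be the latest event with $\mathcal K(u')=\mathcal K(u)$ and $t(u')\le\sigma_e$. Then $e$ is also a witness for $u'$. Lemma 2(b) gives an event $v$ with $t(u')<t(v)\le\sigma_e$ and $\mathcal K(v)\supseteq\mathcal K(u)$. By maximality these sets are equal, contradicting the choice of $u'$.

Every task therefore lies before or after $u$. The two groups form schedules of lengths $t(u)$ and $D-t(u)$ in which every task lies on a critical chain. The network $N$ is the series composition of their networks, and induction applies. ∎

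*Proof of Theorem 1, 1 implies 2.* Take an optimal schedule. Every task lies on a critical chain, since otherwise it could be slowed down. Let $H$ be the SP-graph built by the same compositions as $N$. Its chains lie on paths of $N$, so the schedule is feasible for $H$.

Small moves of the inner events preserve feasibility for $G$. The event times are thus a local minimizer, and hence a global minimizer, of the convex function
$$\sum_{j=(u,v)\in N}\frac{w_j^\alpha}{(t(v)-t(u))^{\alpha-1}} .\tag{2}$$
Given any feasible schedule of $H$, place each inner event at the latest completion time of a task entering it. Every task then runs between its two events, so the energy is at least the corresponding value of (2). Our schedule is therefore optimal for $H$, and by uniqueness it has the speeds returned by SPG-speed. ∎

### 3.2 Graphs with a bull

We will describe the optimum as the intersection of a fixed curve with a line that moves with the weights. We use two classical theorems.

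- **Uniform position** ([2, Chapter III.1] and [11]). Let $\Gamma$ be an irreducible complex plane curve of degree $n\ge2$, and let $h_1,h_2$ be indeterminates. The Galois group over $\mathbb C(h_1,h_2)$ of the $n$ points where $\Gamma$ meets the line $h_1X+h_2Y=1$ is the symmetric group $S_n$.
- **Hilbert irreducibility** ([14, Chapter 9] and [17, Chapter 3]). Let $P$ be an irreducible polynomial over $\mathbb Q(\omega_1,\omega_2)$. The rational points at which $P$ specializes to an irreducible polynomial with the same Galois group are dense in $\mathbb R^2$.

**Lemma 4.** *Consider instances in which one group of tasks has weight $\omega_1$, another has weight $\omega_2$, and all other data are fixed rationals. Let $\omega=(\omega_1,\omega_2)$ range over a nonempty open set $\Omega\subseteq\mathbb R_{>0}^2$. Suppose that, in the optimum, the tasks of group $i$ have a common speed $\bar s_i$ strictly between the speed limits. Suppose also that fixed expressions $X,Y$ in $\omega,\bar s_1,\bar s_2$, built with arithmetic operations and roots, satisfy:*

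- *$(X,Y)$ lies on a fixed irreducible plane curve of degree at least $5$;*
- *$h_1X+h_2Y=1$, where $h_i$ is a nonzero constant times a positive rational power of $\omega_i$.*

*Then for some rational $\omega\in\Omega$ the minimum energy is not expressible by radicals.*

*Proof.* The minimum energy $\mathcal E(\omega)$ and the optimal speeds are semialgebraic functions defined over $\mathbb Q$. After shrinking $\Omega$ to a ball, they are analytic and algebraic over $\mathbb Q(\omega)$.

The optimal durations for $\omega$ remain feasible for nearby weights. Their energy is an upper bound on $\mathcal E$, with equality at $\omega$. Comparing derivatives gives
$$\partial\mathcal E/\partial\omega_i=\alpha n_i\bar s_i^{\,\alpha-1},$$
where $n_i$ is the size of group $i$.

Suppose that $\mathcal E$ is expressible by radicals over $\mathbb C(\omega)$. Its partial derivatives lie in $\mathbb C(\omega,\mathcal E)$, so $\bar s_1,\bar s_2,X,Y$ are expressible by radicals too. The same then holds over $\mathbb C(h_1,h_2)$. But $h_1,h_2$ are algebraically independent and $S_n$ is not solvable for $n\ge5$, so this contradicts uniform position.

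Hence the minimal polynomial of $\mathcal E$ over $\mathbb Q(\omega)$ has a nonsolvable Galois group. Hilbert irreducibility provides the required point of $\Omega$. ∎

For $\alpha\ne2$, all three patterns will lead to the equation
$$\frac{h_1}{(t-1)^\alpha}+\frac{h_2}{t^\alpha}=\frac1{(D-t)^\alpha},\qquad 1<t<D .\tag{3}$$
For $h_1,h_2>0$ it has a unique root, by monotonicity, and this root depends continuously on $h_1,h_2$. The equation reads $h_1X+h_2Y=1$ with
$$X=\Big(\frac{D-t}{t-1}\Big)^\alpha,\qquad Y=\Big(\frac{D-t}{t}\Big)^\alpha .$$

**Lemma 5.** *Let $\alpha=p/q$ in lowest terms and let $D>1$. These points $(X,Y)$ lie on an irreducible curve of degree $2pq$. This degree is at least $6$ unless $\alpha=2$.*

*Proof.* Put $r=X^{-1/p}$ and $\rho=Y^{-1/p}$. Then $(D-1)\rho^q-Dr^q=1$, which defines a smooth irreducible curve. We consider its image under $(r,\rho)\mapsto(r^{-p},\rho^{-p})$.

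Two points with the same image differ by factors $\zeta,\zeta'$ that are $p$-th roots of unity. If a pair of factors occurs infinitely often, it preserves the curve. Then $\zeta^q=\zeta'^q=1$, so $\zeta=\zeta'=1$. The map is thus injective outside a finite set.

The function $r$ has $q$ simple zeros, and $\rho$ has $q$ other simple zeros. A general linear combination of $X$ and $Y$ therefore has $2pq$ poles, counted with multiplicity. This number is the degree of the image. ∎

*Proof of Theorem 1, 3 implies 1.* It suffices to show that the bull does not have closed forms. Its maximal chains are $ace$, $ad$ and $be$. Each has a task that is on neither of the others, so all three are critical in the optimum. By Lemma 1, a solution with these three chains critical is optimal exactly when
$$s_a^\alpha=s_c^\alpha+s_d^\alpha,\qquad s_e^\alpha=s_c^\alpha+s_b^\alpha .\tag{4}$$

*Case $\alpha\ne2$.* Let $D=2$, $w_a=w_e=1$, $w_c=\omega_1$ and $w_b=w_d=\omega_2$. Set
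$$x_a=x_e=2-t,\qquad x_b=x_d=t,\qquad x_c=2(t-1).$$
Both conditions (4) become (3), with $h_1=(\omega_1/2)^\alpha$ and $h_2=\omega_2^\alpha$. Since $t=\omega_2/s_b$, Lemmas 4 and 5 apply.

*Case $\alpha=2$.* Let $D=w_a=w_b=w_c=1$, $w_d=\omega_1$ and $w_e=\omega_2$. All durations are affine functions of $x_d$ and $x_e$. Put $X=s_c/s_d$ and $Y=s_c/s_e$. The relation $x_d=x_c+x_e$ becomes $\omega_1X-\omega_2Y=1$. By (4), the relation $x_b=x_c+x_a$ becomes
$$\frac{Y}{\sqrt{1-Y^2}}=g,\qquad\text{where } g=1+\frac{X}{\sqrt{1+X^2}} .$$
Eliminating the roots gives an equation of degree $8$:
$$(3X^2Y^2+2Y^2-2X^2-1)^2-4X^2(1+X^2)(1-Y^2)^2=0 .$$
As a polynomial in $Y$, its left side has degree $4$ and constant coefficient $1$. It is therefore irreducible if $Y$ has degree $4$ over $\mathbb C(X)$.

Now $Y^2=g^2/(1+g^2)$ generates the quadratic extension $\mathbb C(X,\sqrt{1+X^2})$. This is the function field of the circle, with $X=\cot\vartheta$ and $g=1+\cos\vartheta$. In this field $1+g^2$ is not a square, since it has simple zeros where $\cos\vartheta=-1\pm i$. Hence $Y$ has degree $4$, and Lemma 4 applies. ∎

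**Example.** Take the bull with $\alpha=3$, $D=2$, $w_a=w_e=1$ and $w_b=w_c=w_d=2$. By (3), the optimal speed $s\approx1.91$ of task $c$ is a root of
$$s^6-3s^4+7s^3-24s^2+21s-10 .$$
Modulo $5$ this is $s(s^5+2s^3+2s^2+s+1)$, and trial division shows that the quintic is irreducible. The sextic has no integer root, so it is irreducible over $\mathbb Q$, and its Galois group contains a $5$-cycle. The group is thus doubly transitive on six points. A solvable doubly transitive group has prime-power degree, so $s$ is not expressible by radicals.

## 4 Bounded speeds

### 4.1 A minimum and a maximum speed

We now turn to the model of [18], in which $0<s_{\min}\le s_{\max}<\infty$ are part of the input.

**Theorem 2.** *With both speed limits, a graph that contains neither a bull nor a dart has closed forms for every rational $\alpha>1$. If $\alpha\ne2$, no other graph has closed forms.*

*Proof.* Suppose that $G$ contains neither pattern, and take an optimal schedule. Tasks on no critical chain run at $s_{\min}$. Build $N$ from the other tasks, and consider one connected component of the tight pairs.

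Let $u$ be an inner event of this component that one of its critical chains avoids. Up to reversing time, a witness gives tasks $b,e$ as in Lemma 2. By part (a), every task entering or leaving $u$ is comparable with $e$, while none is comparable with $b$. These tasks induce a connected bipartite graph. If there were at least three of them, they would include an induced path on three vertices, which forms a dart with $b$ and $e$. Hence exactly one task enters $u$ and exactly one leaves it.

The events common to all critical chains of the component therefore divide it into *stages*, each consisting of disjoint parallel paths. All tasks of a path have the same speed. Otherwise, moving an event to bring two consecutive speeds closer would save energy and respect the limits.

Call a stage *rigid* if one of its paths runs at a speed limit. Its length is then the weight of that path divided by that limit. The other stages can be slightly stretched at each other's expense. A stage with equivalent weight $\mathcal L$ and length $T$ consumes energy $\mathcal L^\alpha/T^{\alpha-1}$. By optimality, the nonrigid stages share the remaining time in proportion to their equivalent weights. This expresses every speed in terms of the data using arithmetic operations and roots. The argument holds for real data, and also for $s_{\min}=0$.

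For the converse, let $\alpha\ne2$. The bull is excluded by Theorem 1, with limits chosen so wide that they play no role. For the dart, set
$$D=3,\quad s_{\min}=1,\quad s_{\max}=4,\quad w_a=\omega_1,\quad w_b=w_{b'}=1,\quad w_c=\omega_2,\quad w_d=3 .$$
Let $t$ solve (3) with $h_i=(\omega_i/3)^\alpha$, and take
$$x_a=t-1,\qquad x_b=x_{b'}=1,\qquad x_c=t,\qquad x_d=3-t .$$
Equation (3) says that $s_a^\alpha+s_c^\alpha=s_d^\alpha$. Let $\Omega$ be the open set on which $1<s_a^\alpha<2$, $s_c>1$ and $s_d<4$. It is nonempty: choose $t=2$ and any $s_a^\alpha\in(1,2)$, so that $s_d=3$ and $s_c^\alpha=3^\alpha-s_a^\alpha>1$.

Give multiplier $s_a^\alpha/2$ to each of the chains $abd$ and $ab'd$, and $s_c^\alpha$ to $cd$. Tasks $b,b'$ run at $s_{\min}$ and have $\phi_b=\phi_{b'}<1$. By Lemma 1, the solution is optimal on $\Omega$. Since $t=\omega_2/s_c$, Lemmas 4 and 5 apply. ∎

Both patterns have three pairwise incomparable tasks, as well as a chain of three tasks. Consequently, every application mapped to two cores has closed forms, with or without speed limits. So does every graph without a chain of three tasks.

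### 4.2 SP-graphs with a maximum speed

Finally, let $s_{\min}=0$ and let $s_{\max}$ be part of the input. With $\alpha=3$, this is the setting of the open problem in [3].

**Theorem 3.** *With only a maximum speed, an SP-graph that contains no double dart has closed forms for every rational $\alpha>1$. If $\alpha\ne2$, no other SP-graph has closed forms. If $\alpha=2$, some SP-graph with ten tasks does not have closed forms.*

*Proof.* For the first claim, we show by induction that the optimal speeds are obtained from the data by arithmetic operations and roots, for any real deadline. A single task is trivial, and the parts of a parallel composition are solved separately. So let $G=G_1;\dots;G_k$ with $k\ge2$. We may assume that each $G_i$ is a single task or a parallel composition of at least two branches, each with a connected comparability graph.

If all branches are chains, $G$ contains neither a bull nor a dart, and the proof of Theorem 2 applies. Otherwise, some branch of some $G_i$ has three tasks inducing a path. Together with a task of another branch of $G_i$ and two incomparable tasks of another part, they would form a double dart. Hence all parts other than $G_i$ are single tasks.

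If these single tasks all run at $s_{\max}$, we subtract their durations from $D$ and apply induction to $G_i$. Otherwise, one of them, say $j$, has $s_j<s_{\max}$. Every critical chain contains $j$, so Lemma 1 gives
$$s_l^\alpha\le\phi_l\le\phi_j\le s_j^\alpha\qquad\text{for every task } l.$$
No task reaches the limit, and SPG-speed returns the optimum.

*The double dart, for $\alpha\ne2$.* Fix a rational $\delta\in(2^{-1/\alpha},1)$ and set
$$D=3,\quad s_{\max}=w_a=1,\quad w_b=w_{b'}=\omega_1,\quad w_c=\omega_2,\quad w_d=w_{d'}=\delta .$$
Let $t$ solve (3) with $h_1=(\omega_1/\delta)^\alpha$ and $h_2=(\omega_2/\delta)^\alpha/2$. Take
$$x_a=1,\qquad x_b=x_{b'}=t-1,\qquad x_c=t,\qquad x_d=x_{d'}=3-t .$$
Then $2s_b^\alpha+s_c^\alpha=2s_d^\alpha$. Let $\Omega$ be the open set on which $2s_b^\alpha>1$ and $s_b,s_c,s_d<1$. It is nonempty, as we may choose $t=2$ and $s_b\in(2^{-1/\alpha},\delta)$.

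Give multiplier $s_b^\alpha/2$ to each of the four maximal chains through $a$, and $s_c^\alpha/2$ to each of the two through $c$. Task $a$ runs at $s_{\max}$ and has $\phi_a>1$. Lemma 1 proves optimality on $\Omega$, and Lemmas 4 and 5 apply.

*Ten tasks, for $\alpha=2$.* Consider
$$\big((a_1;(b_1\|b_1'))\ \|\ (a_2;(b_2\|b_2'))\ \|\ c\big);(d\|d'\|d'').$$
Let $D=12$, $s_{\max}=1$ and $w_{a_i}=i$. The four $b$-tasks have weight $\omega_1$, task $c$ has weight $\omega_2$, and the three $d$-tasks have weight $\delta=99/100$. Give $a_i$ duration $i$, give $b_i,b_i'$ duration $t-i$, give $c$ duration $t$, and give the $d$-tasks duration $12-t$. Here $t\in(2,12)$ is the unique root of
$$2s_{b_1}^2+2s_{b_2}^2+s_c^2=3s_d^2 .$$

For $\omega_1=8$ we can choose $\omega_2$ so that $t=11$. Then $s_{b_1}=4/5$, $s_{b_2}=8/9$ and $s_c^2\approx0.08$. In a neighborhood of these weights, only $a_1,a_2$ reach the limit, and $2s_{b_i}^2>1$. Optimality follows from Lemma 1, with multiplier $s_{b_i}^2/3$ on each maximal chain through $a_i$ and $s_c^2/3$ on each one through $c$.

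The equation for $t$ is $2\omega_1^2X+\omega_2^2Y=3\delta^2$, where
$$X=\frac{(12-t)^2}{(t-1)^2}+\frac{(12-t)^2}{(t-2)^2},\qquad Y=\frac{(12-t)^2}{t^2}.$$
The function $Y$ has degree $2$ in $t$. The function $X$ is not a rational function of $Y$, since $Y(1)=Y(-6/5)$ and $X$ has a pole at only one of these points. Thus $\mathbb C(X,Y)=\mathbb C(t)$. A general linear combination of $X$ and $Y$ has three double poles, so the image curve has degree $6$, and Lemma 4 applies. ∎

## 5 Computing the formulas

The formulas above depend on which constraints are tight in the optimum. We show that this information can be found in the model in which SPG-speed is exact, where an operation on numbers has unit cost. The technique, Newton's method combined with a root separation bound, is standard in this model; see [1].

**Theorem 4.** *Fix an integer $\alpha\ge2$. In the positive cases of Theorems 1–3, the optimal speeds of a rational instance of encoding length $L$ can be computed exactly with $\mathrm{poly}(L)$ unit-cost arithmetic operations, comparisons and $\alpha$-th roots.*

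*Proof.* Let $x^*$ be the optimum. It suffices to find the tasks on critical chains, the tight pairs, and the tasks at a speed limit. From these, the decompositions used above are obtained by finding connected components and cut vertices.

*Required precision.* Each test compares a duration, or the length of a longest chain through a given task or consecutive pair, with a given rational number. The difference is a number of the form $\sum_{j\in K}x_j^*-c$. It is defined by a first-order formula over the reals of polynomial length, with two quantifier blocks and polynomials of fixed degree. To write this formula, use one variable for each duration, completion time and task energy.

By quantifier elimination [6, Theorem 14.16], such a number is a root of a nonzero integer polynomial whose coefficients have at most $2^{\mathrm{poly}(L)}$ bits. It is therefore zero or at least $2^{-2^{\mathrm{poly}(L)}}$ in absolute value. An approximation of $x^*$ with error $2^{-2^{\mathrm{poly}(L)}}$ thus decides all tests, using longest-path computations and a threshold obtained by repeated squaring.

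*Convergence.* Write the objective as $F(x)=\sum_jf_j(x_j)$. We may restrict each $x_j$ to an interval $I_j\subseteq[2^{-\mathrm{poly}(L)},D]$ that incorporates the speed limits. When $s_{\max}=\infty$, the lower end follows from $f_j(x_j^*)\le(\sum_lw_l)^\alpha/D^{\alpha-1}$. On these intervals, $f_j''\ge\mu$ and $|f_j'''|\le M$ for positive rationals $\mu,M$ of polynomial length. The ellipsoid method [9] finds a feasible point within distance $\mu/M$ of $x^*$ in polynomial time.

Given a feasible $x$, let $x'$ minimize the second-order Taylor polynomial of $F$ at $x$ over the feasible polytope. Adding the first-order optimality inequalities for $x'$ and $x^*$ gives
$$\mu\|x'-x^*\|\le\|\nabla F(x^*)-\nabla F(x)-\nabla^2F(x)(x^*-x)\|\le\tfrac M2\|x-x^*\|^2 .$$
Polynomially many such steps therefore reach the required precision.

*One step.* Write the Taylor polynomial as $\sum_jq_j$. The Lagrangian dual of the step maximizes
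$$\sum_jg_j(\phi_j)-D\sum_K\lambda_K,\qquad g_j(\phi)=\min_{y\in I_j}\big(q_j(y)+\phi y\big),$$
over chain multipliers $\lambda\ge0$. Each $g_j$ is concave and has at most three linear or quadratic pieces.

The multipliers form a flow through the tasks. Representing each piece by a parallel arc, we obtain a minimum-cost circulation problem with separable convex quadratic costs and a return arc of cost $D$. Végh's algorithm [20] solves such a problem on $m$ arcs with $O(m^4\log m)$ arithmetic operations and comparisons. By strong duality, $x_j'$ is the unique minimizer in the definition of $g_j(\phi_j)$ at an optimal flow. ∎

The intermediate numbers may have exponentially many digits, so Theorem 4 is not a polynomial bound on bit complexity.

## 6 Conclusions

Without speed limits, the formula behind SPG-speed covers exactly the task graphs that contain no bull, and no formula in radicals covers more. For $\alpha\ne2$, a minimum and a maximum speed add one further obstruction, the dart. For every rational $\alpha>1$, a maximum speed alone already rules out closed forms on some SP-graphs.

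The boundary remains open for bounded speeds with $\alpha=2$, and for general graphs with only a maximum speed. For use at run-time, it would be valuable to replace the algorithm of Theorem 4 by a fast combinatorial construction of the graph $H$ in Theorem 1.
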